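# When Are Graph Neural Networks Asymptotically Constant? Exact Criteria and Optimal Concentration

Claude

*Autonomous unpublished manuscript*

## Abstract

Adam-Day, Benedikt, Ceylan and Finkelshtein proved that graph neural networks (GNNs) built from weighted means converge to constants on several standard random graph models with i.i.d. features. We replace their list of models by a necessary and sufficient condition that applies to every random graph model. For independent edges with arbitrary probabilities, we prove a sub-Gaussian bound whose variance parameter is optimal, up to a constant factor, for each probability matrix. Under a mild spreading condition we also give an exact convergence criterion in terms of that matrix, and this criterion allows arbitrarily dependent features. For example, the Erdős–Rényi model with i.i.d. features obeys the law if and only if $np(n)$ converges in $[0,\infty]$. On Barabási–Albert graphs, the worst-case variance of the output has order $\log n/n$.

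## 1 Introduction

A GNN with fixed weights can be run on graphs of any size, and its behaviour on large random graphs limits what it can express uniformly. Adam-Day, Benedikt, Ceylan and Finkelshtein [1] introduced a term language that contains mean-aggregation GNNs, graph attention networks and graph transformers. Their main result [1, Theorem 5.1] says that every closed term converges to a constant on four families of Erdős–Rényi graphs, on dense stochastic block models and on Barabási–Albert graphs. It assumes i.i.d. features and gives no rate. They also exhibit an edge probability $p(n)$ for which convergence fails.

This leaves a natural question: *on exactly which random graphs is the output asymptotically constant, and how large are its fluctuations?*

We show that there are two obstructions. A single node may be adjacent to linearly many nodes of bounded degree, so that its feature is never averaged away. Or the way in which short random walks revisit nodes may fail to stabilize. If neither happens, every term converges.

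**Scope of the result.** Our positive results hold for the language of [1, Theorem 5.1] extended by node equality.

| Model | In [1] | In this paper |
|---|---|---|
| Arbitrary random graphs | Not treated | Necessary and sufficient condition |
| Independent edges | Special cases | Optimal concentration for every probability matrix |
| Erdős–Rényi | Four families of $p(n)$ | All $p(n)$ classified, with dependent features allowed |
| Stochastic block model | Fixed probabilities | Varying probabilities and mixed sparsity |
| Barabási–Albert | Convergence | Variance $O(\log n/n)$, which is attained |

**Contributions.**

- We characterize the random graph models on which all terms converge (Theorem 5.1).
- We show that for fixed features, every term has fluctuations $O(n^{-1/2})$ on every independent-edge model, with no assumption on degrees. We also determine the exact order of the worst-case fluctuations for i.i.d. features (Theorem 5.3).
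- We give an explicit convergence criterion that needs no independence between features (Theorem 5.4). That independence is the limitation singled out in [1].
- We prove sharp rates for graphs of large degree and for preferential attachment (Theorems 5.6 and 5.7).

## 2 Related work

**Convergence laws for languages.** The law of [1] followed a zero-one law for Boolean GNN classifiers [2]. Its later extensions enlarge the language and keep the Erdős–Rényi model. Adam-Day, Benedikt and Larrauri [3] add suprema, equality and an edge predicate. They prove convergence in probability for constant $p$, and in distribution for $p=c/n$. Benedikt and Zhukovskii [4] treat $p=n^{-\alpha}$ with $\alpha$ irrational, and also prove concentration for a language with sums. Koponen and Weitkämper [5] give a general method for eliminating aggregation, which Koponen [6] applies over base structures of bounded degree. We instead keep to averaging and treat all graph models. With suprema our Erdős–Rényi classification would be false, since first-order convergence fails for rational $\alpha\in(0,1)$ [7].

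**Other notions of convergence on random graphs.** The closest earlier characterization is by Pluska and Malhotra [8]. They show that "color convergence" is equivalent to consistency of the empirical risk for message passing node classifiers. Their networks have discrete features, no continuity requirement and no global readout, and their condition fails when typical degrees diverge. Local limits are also used in [9].

Rates for latent position models appear in [10, 11, 12]. Keriven and Viegas [12] obtain concentration from bounded differences. Their examples with random edges assume expected degrees of order at least $\log n$, and their bounds are uniform over a class of networks. Ours concern one term at a time, but need no latent space and no degree assumption. Stability of mean aggregation under single edits is studied in [13], with constants that depend on a degree bound.

**Earlier ideas that we use.** Controllers, and the use of local convergence for sparse models, come from [1]. Approximation by tree densities is familiar from graphon theory [14, 15], and random features serve as node identifiers in [16]. Our entropy estimate adapts an argument of Bobkov and Ledoux [17]. Poisson approximation of inhomogeneous graphs [19] and the copying and urn descriptions of preferential attachment [20, 21] are standard.

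## 3 Preliminaries

### 3.1 Featured random graphs and convergence

Graphs are simple and undirected, with node set $[n]$, neighbourhoods $\mathcal N(u)$ and degrees $d(u)$. Each node has a feature $H(u)\in\mathcal X=[0,1]^D$; any bounded feature space can be rescaled into this one. A *random graph model* is any sequence of random graphs $G_n$ on $[n]$. As in [1], a statistic *converges a.a.s.* if it converges in probability to a constant. This property is preserved by linear combinations, products and uniform limits of statistics.

**Independent edges.** Let $P=(p_{uv})$ be a symmetric matrix with entries in $[0,1]$ and zero diagonal. In $G(P)$, each edge $uv$ is present independently with probability $p_{uv}$. Put
$$
\lambda_u=\sum_v p_{uv},\qquad Q_{uv}=\frac{p_{uv}}{1+\lambda_u},\qquad R(P)=\max_v\sum_u Q_{uv},
$$
$$
\delta(u)=\max_v Q_{uv},\qquad \delta(P)=\frac1n\sum_u\delta(u).
$$
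The Erdős–Rényi model $\mathrm{ER}(n,p)$ has $p_{uv}=p$ for all $u\ne v$.

**Preferential attachment.** Fix an integer $m\ge1$ and a real $\alpha>-m$. The graph $\mathrm{PA}(n,m,\alpha)$ starts from the complete graph on $m+1$ nodes. Each new node makes $m$ independent choices among the earlier nodes, with probabilities proportional to degree plus $\alpha$, and is joined to them. Degrees count multiplicities during the process, and parallel edges are merged at the end. The case $\alpha=0$ is the Barabási–Albert model with independent choices.

### 3.2 Walks and densities

Let $K_G(u,v)=1/d(u)$ if $v\in\mathcal N(u)$, and $K_G(u,v)=0$ otherwise. Define
$$
\pi_k(v)=\frac1n\sum_uK_G^k(u,v),\qquad \Pi_L(v)=\sum_{k=0}^L\pi_k(v),
$$
$$
\operatorname{hub}(G)=\max_v\pi_1(v)=\max_v\frac1n\sum_{u\in\mathcal N(v)}\frac1{d(u)}.
$$

Let $F$ be a finite rooted forest with $r$ roots, and write $x\to y$ when $y$ is a child of $x$. A map $\phi:F\to[n]$ has weight
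$$
w_G(\phi)=n^{-r}\prod_{x\to y}K_G(\phi(x),\phi(y)).
$$
The total weight is at most $1$. If $x$ has depth $k$, the maps with $\phi(x)=v$ have total weight at most $\pi_k(v)$.

A *pattern* is a pair $(F,S)$, where $S$ is a partition of the vertices of $F$. Its *walk density* $t(F,S;G)$ is the total weight of the maps whose nonempty fibres are exactly the blocks of $S$. For Lipschitz functions $f=(f_a)_{a\in S}$ on $\mathcal X$, the *featured density* $t(F,S,f;G,H)$ is the same sum with the extra factor $\prod_a f_a(H(\phi(a)))$.

For a rooted tree $T$ and Lipschitz functions $(f_a)_{a\in T}$, the *matrix density* is
$$
q(T,f;P,H)=\frac1n\sum_{\phi:T\to[n]}\ \prod_{a\to b}Q_{\phi(a)\phi(b)}\prod_{a\in T}f_a(H(\phi(a))).
$$

## 4 Model architectures via term languages

**Definition 4.1.** The language $\mathrm{Agg}[\mathrm{WMean}]$ of [1] is generated from constants and features $H(x)$ by Lipschitz functions and weighted means
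$$
\frac{\sum_y \rho(\bar x,y)\,h(\xi(\bar x,y))}{\sum_y h(\xi(\bar x,y))}.
$$
Here $\rho$ and $\xi$ are vector-valued terms, $h$ is positive and Lipschitz on compact sets, and operations are coordinatewise. The variable $y$ ranges over all nodes (a *global* mean) or over $\mathcal N(x_i)$ (a *local* mean). An empty mean is $0$.

The language $\mathrm{Agg}[\mathrm{WMean},\mathrm{RW}]$ of [1] adds the return probabilities $K_G^k(x,x)$. The language $\mathrm{Agg}[\mathrm{WMean},=]$ adds the indicators $[x=y]$ instead.

A return probability is obtained by applying $k$ nested local means to an equality. Hence
$$
\mathrm{Agg}[\mathrm{WMean}]\subseteq\mathrm{Agg}[\mathrm{WMean},\mathrm{RW}]\subseteq\mathrm{Agg}[\mathrm{WMean},=].
$$
Unless stated otherwise, "term" refers to the largest language. It expresses MeanGNNs, GATs and GPS with random walk encodings [1, Section 4.1], so all our positive results apply to these architectures.

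**Lemma 4.2 (Normal form).** *Every term is bounded uniformly over all featured graphs. Each of its coordinates can be built from constants, feature coordinates and equalities using Lipschitz functions and the unweighted means $\operatorname{Mean}_y$ and $\operatorname{Mean}_{y\in\mathcal N(x)}$.*

*Proof.* Use induction. Since $\xi$ is bounded, the coordinates of $h(\xi)$ are bounded and at least some $a>0$. The weighted mean then equals $\operatorname{Mean}(\rho\,h(\xi))/\max\{a,\operatorname{Mean}h(\xi)\}$, also for an empty neighbourhood. The operations used are Lipschitz on the relevant compact ranges, so they have Lipschitz extensions. ∎

From now on, terms are scalar, in this form, and have distinct bound variables. The *depth* of a term is the largest number of nested local means. Constants $c,C>0$ may depend on the term, but never on $n$, $G$ or $P$.

If a feature law $\nu$ is not a point mass, fix a coordinate $H_j$ with variance $\sigma^2>0$. Most of our lower bounds use the linear GNNs
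$$
\mathrm{lin}_k=\operatorname{Mean}_{x_0}\operatorname{Mean}_{x_1\in\mathcal N(x_0)}\cdots\operatorname{Mean}_{x_k\in\mathcal N(x_{k-1})}H_j(x_k)=\sum_v\pi_k(v)H_j(v).
$$

## 5 Convergence theorems

Features described as independent or i.i.d. are also assumed to be independent of the graph.

**Theorem 5.1 (Characterization).** *Let $(G_n)$ be any random graph model, with i.i.d. features whose law $\nu$ is not a point mass. The following are equivalent.*

*(a) Every closed term converges a.a.s.*

*(b) $\operatorname{hub}(G_n)$ converges a.a.s. to $0$, and $t(T,S;G_n)$ converges a.a.s. for every pattern $(T,S)$ in which $T$ is a tree.*

*If $\nu$ has no atoms, these are also equivalent to:*

*(c) Every closed $\mathrm{Agg}[\mathrm{WMean}]$ term converges a.a.s.*

For atomless features, condition (b) therefore describes exactly the models for which the conclusion of [1, Theorem 5.1] holds.

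The hub condition reveals a missing hypothesis in that theorem. As stated, its block model clause allows two communities of sizes $1$ and $n-1$, with probability $1$ between them and $0$ inside them. This graph is a star, and $\mathrm{lin}_1=H_j(\text{centre})+O(1/n)$ does not converge to a constant. The clause is correct when all limiting community proportions are positive, and Corollary 5.5 contains that case.

A model *converges locally in probability* if, for each radius, the proportion of nodes whose ball has any given rooted isomorphism type converges a.a.s., and these limits sum to $1$. The sparse models of [1] have this property; see [1, Appendix D] and [22]. So the following recovers the sparse cases of [1].

**Corollary 5.2.** *Every model that converges locally in probability satisfies (b).*

### 5.1 Independent edges

**Theorem 5.3 (Optimal concentration).** *Let $L\ge1$ and let $\tau$ be a closed term of depth at most $L$. There are $c,C>0$ such that the following hold on $G(P)$, for all $n$, all $P$ and all $\epsilon>0$.*

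1. *For any fixed features, $\mathbb P(|\tau-\mathbb E\tau|\ge\epsilon)\le2\exp(-cn\epsilon^2)$.*
2. *For independent features,*
$$
\mathbb P(|\tau-\mathbb E\tau|\ge\epsilon)\le2\exp(-c\epsilon^2/s_L^2),\qquad\text{where}\quad s_L^2=\sum_v\big(\mathbb E\Pi_L(v)\big)^2.
$$
*For non-constant i.i.d. features, $\operatorname{Var}(\mathrm{lin}_0+\dots+\mathrm{lin}_L)\ge\sigma^2s_L^2$.*
3. *With $R=R(P)$,*
$$
\max\Big\{\frac1n,\frac{R^2}{n^2}\Big\}\le s_L^2\le C\min\Big\{\frac{(1+R)^L}{n},\ \frac1n+\sqrt{\frac Rn}\Big\}.
$$

*In particular, for non-constant i.i.d. features on $G(P_n)$, we have $\tau-\mathbb E\tau\to0$ in probability for every closed term if and only if $R(P_n)=o(n)$.*

The next theorem decides convergence from the matrix and the features alone.

**Theorem 5.4 (Explicit criterion).** *Let $(P_n,H_n)$ have any joint distribution. Conditionally on this pair, draw the graph from $G(P_n)$. Suppose that $\delta(P_n)\to0$ in probability. Then every closed term converges a.a.s. if and only if every matrix density $q(T,f;P_n,H_n)$ converges a.a.s.*

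**Corollary 5.5.**

1. ***Erdős–Rényi.*** *Let the features be independent of the edges, with any dependence among themselves. All closed terms converge a.a.s. on $\mathrm{ER}(n,p(n))$ if and only if $np(n)$ converges in $[0,\infty]$ and $\frac1n\sum_vf(H(v))$ converges a.a.s. for each Lipschitz $f$. This holds for each of the three languages. For independent features, $\mathbb P(|\tau-\mathbb E\tau|\ge\epsilon)\le2\exp(-cn\epsilon^2)$ uniformly in $p$.*
2. ***Block models.*** *Take a fixed number of communities, of sizes $n_i\to\infty$, with edge probabilities $p_{ij}(n)$. Let the features be independent, with one fixed law per community. If all the numbers $n_i/n$ and $B_{ij}=n_jp_{ij}/(1+\sum_ln_lp_{il})$ converge, then every closed term converges a.a.s.*
3. ***Graphons.*** *Let $p_{uv}=\beta_nW(z_u,z_v)$, where $W:[0,1]^2\to[0,1]$ is symmetric and measurable and $\beta_n\in(0,1]$. Let the pairs $(z_u,H(u))$ be independent samples from any fixed joint law. If $n\beta_n$ converges in $[0,\infty]$, then every closed term converges a.a.s.*

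### 5.2 Rates for large degrees and for preferential attachment

The non-sparse Erdős–Rényi cases of [1] turn out to need no randomness in the graph.

**Theorem 5.6 (Aggregate elimination for large degrees).** *Let the features be i.i.d. with law $\nu$. For each closed term $\tau$ there is a number $e_\tau$, depending only on $\tau$ and $\nu$, such that for every graph $G$ and every $b\ge0$,*
$$
\mathbb E|\tau-e_\tau|\le C\Big(\frac1{\sqrt{1+b}}+\sqrt{1+b}\ \frac{|\{u:d(u)<b\}|}{n}\Big).
$$
*On $\mathrm{ER}(n,p)$ with $\lambda=(n-1)p\ge1$, this gives $\mathbb E|\tau-e_\tau|\le C\lambda^{-1/2}$. Unless $\nu$ is a point mass, one fixed one-layer MeanGNN satisfies $\mathbb E|\tau-e_\tau|\ge c\lambda^{-1/2}$ throughout this range.*

For $p=K\log n/n$, the outputs on two independent inputs thus typically agree to within $O(n^{-1/2})$, although both may still be at distance of order $(\log n)^{-1/2}$ from the limit.

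**Theorem 5.7 (Preferential attachment).** *Consider $\mathrm{PA}(n,m,\alpha)$ with fixed $m,\alpha$ and non-constant i.i.d. features. Put*
$$
V_n=\begin{cases}1/n&\alpha>0,\\ \log n/n&\alpha=0,\\ n^{-2(m+\alpha)/(2m+\alpha)}&\alpha<0.\end{cases}
$$
*Every closed term has variance $O(V_n)$, and $\mathrm{lin}_1$ has variance $\Theta(V_n)$.*

### 5.3 Overview of the technical constructions

We measure the error of a subterm against the walk weights $w_G$. This lets one induction handle all densities. It shows that the feature at $v$ has influence $O(\Pi_L(v))$, and that an edge $uv$ has influence $O(\Pi_L(u)/d(u)+\Pi_L(v)/d(v))$.

Reversibility of the walk then gives two facts. First, $\pi_k(v)^2\le\pi_1(v)$ for $k\ge1$, so the hub condition controls networks of every depth. Second, the squared influences of the edges *present* in a graph sum to $O(1/n)$, however many edges there are. The entropy method turns this into Theorem 5.3.

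To identify limits, we approximate every term uniformly by walk densities. For Theorem 5.4 we express their expectations as Poisson transforms of matrix densities, and show that these transforms lose no information. The appendices contain the proofs.

## 6 Discussion and limitations

For the language of [1] with atomless i.i.d. features, Theorem 5.1 settles which random graph models force a constant output. The hub condition is necessary already for a one-layer linear GNN. Necessity of the density conditions uses terms with several variables, so a particular architecture may converge on more models.

We do not treat unbounded features, sums, maxima, an explicit edge predicate, or the GCN aggregator from the appendix of [1]. Our results are therefore incomparable with those of [3, 4] for larger languages on Erdős–Rényi graphs. For sparse Erdős–Rényi graphs and preferential attachment, we bound fluctuations about the mean but not the speed at which the mean converges. Theorem 5.7 is proved only for independent attachment choices.

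## References

[1] S. Adam-Day, M. Benedikt, İ. İ. Ceylan, B. Finkelshtein. Almost surely asymptotically constant graph neural networks. NeurIPS 2024. arXiv:2403.03880.

[2] S. Adam-Day, T. M. Iliant, İ. İ. Ceylan. Zero-one laws of graph neural networks. NeurIPS 2023.

[3] S. Adam-Day, M. Benedikt, A. Larrauri. Convergence laws for extensions of first-order logic with averaging. LICS 2025. arXiv:2504.14270.

[4] M. Benedikt, M. Zhukovskii. A logical approach to concentration. arXiv:2602.17752.

[5] V. Koponen, F. Weitkämper. A general approach to asymptotic elimination of aggregation functions and generalized quantifiers. arXiv:2304.07865.

[6] V. Koponen. Random expansions of finite structures with bounded degree. arXiv:2401.04802.

[7] S. Shelah, J. Spencer. Zero-one laws for sparse random graphs. J. Amer. Math. Soc. 1, 1988.

[8] A. Pluska, S. Malhotra. On local limits of sparse random graphs: color convergence and the refined configuration model. arXiv:2510.21392.

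[9] Y. Alimohammadi, L. Ruiz, A. Saberi. A local graph limits perspective on sampling-based GNNs. arXiv:2310.10953.

[10] S. Maskey, R. Levie, Y. Lee, G. Kutyniok. Generalization analysis of message passing neural networks on large random graphs. NeurIPS 2022.

[11] M. Cordonnier, N. Keriven, N. Tremblay, S. Vaiter. Convergence of message passing graph neural networks with generic aggregation on large random graphs. arXiv:2304.11140.

[12] N. Keriven, Y. Viegas. A theory of inductive node-level generalization from a single large graph. arXiv:2611.30937.

[13] A. Vasileiou, B. Finkelshtein, F. Geerts, R. Levie, C. Morris. Covered forest: fine-grained generalization analysis of graph neural networks. arXiv:2412.07106.

[14] J. Grebík, I. Rocha. Fractional isomorphism of graphons. Combinatorica 42, 2022.

[15] J. Böker, R. Levie, N. Huang, S. Villar, C. Morris. Fine-grained expressivity of graph neural networks. NeurIPS 2023.

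[16] R. Abboud, İ. İ. Ceylan, M. Grohe, T. Lukasiewicz. The surprising power of graph neural networks with random node initialization. IJCAI 2021.

[17] S. Bobkov, M. Ledoux. On modified logarithmic Sobolev inequalities for Bernoulli and Poisson measures. J. Funct. Anal. 156, 1998.

[18] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.

[19] B. Bollobás, S. Janson, O. Riordan. The phase transition in inhomogeneous random graphs. Random Structures Algorithms 31, 2007.

[20] V. Batagelj, U. Brandes. Efficient generation of large random networks. Phys. Rev. E 71, 2005.

[21] N. Berger, C. Borgs, J. Chayes, A. Saberi. Asymptotic behavior and distributional limits of preferential attachment graphs. Ann. Probab. 42, 2014.

[22] R. van der Hofstad. *Random Graphs and Complex Networks, Volume 2.* Cambridge University Press, 2024.

## Appendix A. Concentration inequalities

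We use four standard facts [18]. In the first three, $Y$ is a bounded function of finitely many independent variables.

- **Efron–Stein.** $\operatorname{Var}Y\le\frac12\sum_i\mathbb E(Y-Y^{(i)})^2$, where $Y^{(i)}$ is obtained by resampling variable $i$.
- **Bounded differences.** If changing variable $i$ changes $Y$ by at most $c_i$, then $\log\mathbb Ee^{\theta(Y-\mathbb EY)}\le\theta^2\sum_ic_i^2/8$.
- **Tensorization.** For $Y>0$, the entropy $\operatorname{Ent}Y=\mathbb E[Y\log(Y/\mathbb EY)]$ is at most $\sum_i\mathbb E\operatorname{Ent}_iY$. The subscript means that only variable $i$ is integrated.
- **Chernoff.** If $N$ is Poisson or a sum of independent Bernoulli variables, with mean $\lambda$, then $\mathbb P(N\le\lambda/2)\le e^{-\lambda/8}$.

The last fact gives, for each $k\ge1$,
$$
\mathbb E(1+N)^{-k}\le(1+\lambda/2)^{-k}+e^{-\lambda/8}\le C_k(1+\lambda)^{-k}.\tag{1}
$$

**Lemma A.1.** *Force some set of edges to be present in $G(P)$. Let $u_1,\dots,u_k$ be endpoints of forced edges, with repetitions allowed. Then $\mathbb E\prod_id(u_i)^{-1}\le C_k\prod_i(1+\lambda_{u_i})^{-1}$.*

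*Proof.* Let $N_i$ be the degree of $u_i$ before forcing. Then $d(u_i)\ge\max\{1,N_i\}\ge(1+N_i)/2$. Apply Hölder's inequality and (1). ∎

**Lemma A.2.** *Let $A$ be a random subset of a finite set, containing each $i$ independently with probability $p_i$. For a real function $f$ on subsets, put $\nabla_if(A)=f(A\cup\{i\})-f(A\setminus\{i\})$. Suppose that for every subset $A$ and every $i$,*
$$
|f(A)|\le B,\qquad|\nabla_if(A)|\le b,\qquad\sum_{i\in A}(\nabla_if(A))^2\le v.
$$
*Then $\log\mathbb Ee^{\theta(f-\mathbb Ef)}\le(9v+2Bb)\theta^2$ for all real $\theta$.*

*Proof.* Suppose first that $|\theta|\le1/b$. Fix all coordinates except $i$, and let $y_1,y_0$ be the values of $Y=e^{\theta f}$ with and without $i$. Then
$$
|y_1-y_0|\le(e-1)|\theta\nabla_if|\,y_1,\qquad \mathbb E_iY\ge y_1/e.
$$
The inequality $\log x\le x-1$ gives $\operatorname{Ent}_iY\le\operatorname{Var}_iY/\mathbb E_iY$. Since $e(e-1)^2<9$,
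$$
\operatorname{Ent}_iY\le9\theta^2(\nabla_if)^2p_iy_1=9\theta^2\,\mathbb E_i\big[\mathbf 1_{i\in A}(\nabla_if)^2Y\big].
$$
Tensorization yields $\operatorname{Ent}Y\le9v\theta^2\mathbb EY$.

Let $\psi(\theta)=\log\mathbb Ee^{\theta(f-\mathbb Ef)}$. The last inequality says that $(\psi(\theta)/\theta)'\le9v$. Also $\psi(\theta)/\theta\to0$ as $\theta\to0$. Integrating gives $\psi(\theta)\le9v\theta^2$ for $|\theta|\le1/b$.

For $|\theta|>1/b$, we have $\psi(\theta)\le2B|\theta|\le2Bb\theta^2$. ∎

## Appendix B. Combinatorial tools

**Lemma B.1.** *For all $k\ge0$, we have $\pi_k(v)\le\max\{1,d(v)\}/n$ and $\pi_{k+1}(v)^2\le\pi_1(v)$.*

*Proof.* We have $\pi_0(v)=1/n$ and $\pi_{k+1}(v)=\sum_{u\in\mathcal N(v)}\pi_k(u)/d(u)$. By induction each summand is at most $1/n$, which proves the first bound. By Cauchy–Schwarz,
$$
\pi_{k+1}(v)^2\le\sum_{u\in\mathcal N(v)}\pi_k(u)\cdot\sum_{u\in\mathcal N(v)}\frac{\pi_k(u)}{d(u)^2}\le\sum_{u\in\mathcal N(v)}\frac1{n\,d(u)}=\pi_1(v).\qquad∎
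$$

Each occurrence of a subterm $\rho$ in a closed term has a *context forest* $F_\rho$. Its vertices are the variables bound by the means that enclose $\rho$. A variable bound by a global mean is a root, and a variable bound by $\operatorname{Mean}_{y\in\mathcal N(x)}$ is a child of $x$. A map $\phi:F_\rho\to[n]$ assigns a node to every free variable of $\rho$.

**Lemma B.2 (Influences).** *Let $\tau$ be closed, of depth at most $L$.*

1. *Changing the feature at $v$ changes $\tau$ by at most $C\,\Pi_L(v)$.*
2. *Deleting an edge $uv$ of $G$ changes $\tau$ by at most $C\big(\Pi_L(u)/d(u)+\Pi_L(v)/d(v)\big)$, computed in $G$. This is at most $2C(L+1)/n$.*

*Proof.* For two featured graphs $(G,H)$ and $(G',H')$ on $[n]$, put
$$
\eta=\sum_u\Pi_L(u)\Big(\mathbf 1_{H(u)\ne H'(u)}+\|K_G(u,\cdot)-K_{G'}(u,\cdot)\|_1\Big),
$$
where $\Pi_L$ is computed in $G$. For each subterm, put
$$
\operatorname{err}(\rho)=\sum_{\phi:F_\rho\to[n]}w_G(\phi)\,|\rho_{G,H}(\phi)-\rho_{G',H'}(\phi)|.
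$$
We show by induction that $\operatorname{err}(\rho)\le C\eta$.

- Constants and equalities have error $0$.
- A feature atom has error at most $\eta$, because each one-vertex marginal of $w_G$ is at most $\Pi_L$.
- The error of a Lipschitz function of subterms is at most a constant times the sum of their errors.
- $\operatorname{err}(\operatorname{Mean}_y\rho)\le\operatorname{err}(\rho)$.
- For a local mean, write $K_G\rho-K_{G'}\rho'=K_G(\rho-\rho')+(K_G-K_{G'})\rho'$, where $\rho'$ is the value in $(G',H')$. This gives $\operatorname{err}(\operatorname{Mean}_{y\in\mathcal N(x)}\rho)\le\operatorname{err}(\rho)+\eta\sup|\rho|$.

The context of $\tau$ is empty, so $|\tau_{G,H}-\tau_{G',H'}|\le C\eta$. Part 1 follows. Deleting $uv$ changes only rows $u$ and $v$ of $K_G$, by at most $2/d(u)$ and $2/d(v)$ in $\ell^1$. With Lemma B.1, this proves part 2. ∎

**Lemma B.3 (Reduction to densities).** *Every featured density is a closed term. Every closed term is a limit of finite linear combinations of featured densities, uniformly over all featured graphs of all sizes.*

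*Proof.* For the first claim, use one mean for each vertex of $F$, with parents bound before children. Apply these means to the product of the factors $f_a$ and of the equalities and negated equalities that describe $S$.

For the second claim, replace each Lipschitz function by a polynomial that is uniformly close to it on the $1$-neighbourhood of the bounded range of its arguments. Means do not increase uniform errors. By induction, every term is therefore a uniform limit of terms with polynomial connectives.

Means are linear, and $\xi\cdot\operatorname{Mean}_y\rho=\operatorname{Mean}_y(\xi\rho)$ when $y$ is not free in $\xi$. This identity also holds for local means, including empty ones. After renaming bound variables, a closed polynomial term thus becomes a linear combination of expressions $\sum_\phi w_G(\phi)M(\phi)$, where $M$ is a product of equalities and feature coordinates. Splitting each sum according to the fibres of $\phi$ gives featured densities. ∎

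## Appendix C. Proof for arbitrary random graph models

*Proof of Theorem 5.1.*

**(b) implies (a).** By Lemma B.3 it suffices to treat one featured density $t(F,S,f)$. Let $L=|F|$ and $\gamma=\max_v\Pi_L(v)$. Lemma B.1 gives $\gamma\le1/n+L\operatorname{hub}(G_n)^{1/2}$, so $\gamma\to0$ in probability.

Condition on $G_n$. By Efron–Stein and Lemma B.2, the variance of the density is at most $C\sum_v\Pi_L(v)^2\le C(L+1)\gamma$. Distinct blocks are sent to distinct nodes, so its mean is
$$
t(F,S;G_n)\prod_{a\in S}\int f_a\,d\nu.
$$

It remains to show that $t(F,S;G_n)$ converges a.a.s. The weight $w_G$ is a product over the trees $T_1,\dots,T_r$ of $F$. The maps under which two different trees share a node have total weight at most $|F|^2\gamma$. Up to this error, $t(F,S;G_n)$ equals $0$ if a block meets two trees, and equals $\prod_it(T_i,S|_{T_i};G_n)$ otherwise. In both cases it converges a.a.s.

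**Each of (a) and (c) implies the hub condition.** The term $\mathrm{lin}_1$ is bounded and converges a.a.s., so its variance tends to $0$. Conditioning on the graph gives
$$
\operatorname{Var}(\mathrm{lin}_1)\ge\sigma^2\,\mathbb E\sum_v\pi_1(v)^2\ge\sigma^2\,\mathbb E\operatorname{hub}(G_n)^2.
$$
Walk densities are closed terms, so (a) implies (b). Clearly (a) implies (c).

**(c) implies (b) for atomless $\nu$.** Fix a rooted tree $T$. For a partition $S$ of $T$, let $\nu_S$ be the law on $\mathcal X^T$ obtained by drawing one independent sample from $\nu$ for each block.

Since $\nu$ has no atoms, $\nu_S$ is carried by the vectors whose coordinates coincide exactly according to $S$. The measures $\nu_S$ are thus mutually singular, and hence linearly independent. Lipschitz functions are dense in $C(\mathcal X^T)$, so the linear map $f\mapsto(\int f\,d\nu_{S'})_{S'}$ on Lipschitz functions is onto.

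Given $S$, choose a Lipschitz $f$ with $\int f\,d\nu_{S'}=\mathbf 1_{S'=S}$. Then
$$
\tau=\sum_{\phi:T\to[n]}w_G(\phi)f(H\circ\phi)
$$
is a closed $\mathrm{Agg}[\mathrm{WMean}]$ term, and $\mathbb E[\tau\mid G_n]=t(T,S;G_n)$. By (c) and boundedness, $\tau$ converges to a constant in $L^1$. So does its conditional expectation. ∎

*Proof of Corollary 5.2.* The density $t(T,S;G_n)$ is the node average of a $[0,1]$-valued function of a ball of fixed radius, so it converges a.a.s. Likewise, the proportion $Y_b$ of nodes that have a neighbour of degree above $b$ converges a.a.s. Its limit tends to $0$ as $b\to\infty$, because the limiting proportions of ball types sum to $1$.

If $d(v)\le b$ then $\pi_1(v)\le b/n$. If $d(v)>b$ then $\pi_1(v)\le d(v)/n\le Y_b$. Hence $\operatorname{hub}(G_n)\le b/n+Y_b$ for every $b$. ∎

## Appendix D. Proof of concentration for independent edges

*Proof of Theorem 5.3.*

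**Part 1.** Regard $\tau$ as a function of the edge set. By Lemma B.2, $|\nabla_{uv}\tau|\le C/n$ for every pair $uv$. By Lemmas B.2 and B.1, every graph satisfies
$$
\sum_{uv\in E(G)}(\nabla_{uv}\tau)^2\le C\sum_{u:\,d(u)>0}\frac{\Pi_L(u)^2}{d(u)}\le\frac{C(L+1)}n\sum_u\Pi_L(u)\le\frac{C(L+1)^2}n.
$$
Lemma A.2 gives
$$
\log\mathbb Ee^{\theta(\tau-\mathbb E\tau)}\le C\theta^2/n\qquad\text{for all real }\theta.\tag{2}
$$
Markov's inequality, optimized over $\theta$, proves the tail bound.

**Part 2.** By Lemma B.2, changing $H(v)$ changes $\mathbb E[\tau\mid H]$ by at most $C\,\mathbb E\Pi_L(v)$. Apply (2) conditionally on $H$, and then apply bounded differences to $\mathbb E[\tau\mid H]$. This gives
$$
\log\mathbb Ee^{\theta(\tau-\mathbb E\tau)}\le C\theta^2(1/n+s_L^2).
$$
Since $\Pi_L(v)\ge1/n$, we have $s_L^2\ge1/n$, and the tail bound follows.

The conditional mean of $\sum_{k\le L}\mathrm{lin}_k$ given $H$ is $\sum_v\mathbb E[\Pi_L(v)]H_j(v)$. Its variance is $\sigma^2s_L^2$, which proves the lower bound.

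**Part 3.** We have $n\,\mathbb E\pi_1(v)=\sum_up_{uv}\,\mathbb E[1/d(u)\mid uv\text{ present}]$. Jensen's inequality and Lemma A.1 give
$$
\sum_uQ_{uv}\le n\,\mathbb E\pi_1(v)\le C\sum_uQ_{uv}.
$$
The left inequality shows that $s_L^2\ge R^2/n^2$.

For the upper bounds, use $s_L^2\le(L+1)\max_v\mathbb E\Pi_L(v)$. For $k\ge1$, Lemma B.1 and the right inequality give $\mathbb E\pi_k(v)\le\sqrt{CR/n}$. This proves one upper bound.

For the other, expand $\pi_k(v)$ over walks $u_0,\dots,u_k=v$ and apply Lemma A.1:
$$
n\,\mathbb E\pi_k(v)\le C\sum_{u_0,\dots,u_{k-1}}\ \prod_{\text{distinct edges }uu'\text{ of the walk}}p_{uu'}\ \prod_{i<k}\frac1{1+\lambda_{u_i}}.
$$
Choose the nodes in the order $u_{k-1},\dots,u_0$. At each step, the choices that use a new edge contribute at most $\sum_{u_i}Q_{u_iu_{i+1}}\le R$. At most $k$ choices reuse an edge, and each contributes at most $1$. Hence $n\,\mathbb E\pi_k(v)\le C(R+k)^k$.

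The final assertion follows from parts 2 and 3, since a uniformly bounded sequence concentrates about its mean exactly when its variance tends to $0$. ∎

## Appendix E. Proof of the explicit criterion

### E.1 Two lemmas

For functions $g_a\in C[0,\infty]$, let $q(T,f,g)$ be the matrix density with the extra factor $\prod_ag_a(\lambda_{\phi(a)})$. It is multilinear in the $g_a$. The rows of $Q$ sum to at most $1$, so
$$
|q(T,f,g)|\le\prod_a\|f_a\|_\infty\|g_a\|_\infty.\tag{3}
$$

For integers $j\ge1$ and $s\ge k\ge0$, define
$$
g_{j,k,s}(\lambda)=(1+\lambda)^k\,\mathbb E(j+N_\lambda)^{-s},\qquad N_\lambda\sim\mathrm{Poisson}(\lambda).
$$
As $\lambda\to\infty$, we have $N_\lambda/\lambda\to1$ in probability, and (1) gives uniform integrability. So $g_{j,k,s}$ extends continuously to $[0,\infty]$, with value $\mathbf 1_{s=k}$ at $\infty$. Also put $g_{0,0,0}=1$.

**Lemma E.1.** *For fixed $j\ge1$ and $k\ge0$, the functions $g_{j,k,s}$ with $s\ge k$ span a dense subspace of $C[0,\infty]$.*

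*Proof.* Let $U$ be their closed span. By (1), the linear map
$$
\psi\longmapsto(1+\lambda)^k\,\mathbb E\big[(j+N_\lambda)^{-k}\psi(N_\lambda)\big]
$$
on $C(\{0,1,\dots,\infty\})$ is bounded in the supremum norm. It sends polynomials in $1/(j+N)$ into $U$. These are dense by Stone–Weierstrass, so the whole image lies in $U$.

Taking $\psi(N)=(j+N)^k(1-z)^N$ shows that $(1+\lambda)^ke^{-z\lambda}\in U$ for all $0<z<1$. Consider a finite signed measure on $[0,\infty]$ that annihilates $U$. By uniqueness of Laplace transforms, it vanishes on $[0,\infty)$. It has no mass at $\infty$, because $g_{j,k,k}(\infty)=1$. The Hahn–Banach and Riesz theorems now give $U=C[0,\infty]$. ∎

Fix a pattern $(F,S)$. If an edge of $F$ lies inside a block, its densities vanish, so assume that this does not happen. Let $\Gamma$ be the simple graph on the blocks obtained as the quotient of $F$.

Order the vertices of $F$ with parents before children, and define a rooted spanning forest $F^*$ of $\Gamma$ as follows. A block whose first element is a root of $F$ is a root of $F^*$. Any other block is a child of the block that contains the parent of its first element.

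For a block $a$, define:

- $j_a$, its degree in $F^*$;
- $k_a$, its number of children in $F^*$;
- $s_a$, the number of edges of $F$ whose parent end lies in $a$.

Then $s_a\ge k_a$. Let $r$ and $r^*\le r$ be the numbers of roots of $F$ and $F^*$. Call the pattern *tree-like* if $r^*=r$ and $\Gamma=F^*$.

**Lemma E.2.** *Fix $(F,S,f)$. As $n\to\infty$ and $\delta(P)\to0$, the following hold uniformly in $P$ and in the fixed features $H$. If the pattern is not tree-like, then $\mathbb E\,t(F,S,f;G(P),H)=o(1)$. If it is tree-like, then*
$$
\mathbb E\,t(F,S,f;G(P),H)=\prod_{T\text{ a component of }F^*}q(T,f,g)+o(1),\qquad g_a=g_{j_a,k_a,s_a}.
$$

*Proof.* Give a map $\phi:F^*\to[n]$ the mass $\mu(\phi)=n^{-r^*}\prod_{a\to b}Q_{\phi(a)\phi(b)}$. The total mass is at most $1$.

Since $\sum_u(1+\lambda_u)Q_{uv}=\lambda_v$, induction on depth shows that $\mu\{\phi(a)=u\}\le(1+\lambda_u)/n$. Also $(1+\lambda_u)\delta(u)\le1$. By Cauchy–Schwarz,
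$$
\sum_\phi\mu(\phi)\,\delta(\phi(a))\le\Big(\frac1n\sum_u(1+\lambda_u)\delta(u)^2\Big)^{1/2}\le\delta(P)^{1/2}.\tag{4}
$$
Reveal $\phi$ with parents before children. A root lands on a given earlier node with mass at most $1/n$, and a child of $a$ does so with mass at most $\delta(\phi(a))$. By (4), the non-injective maps have mass $o(1)$.

Conditioning on the presence of the edges $\phi(\Gamma)$ gives
$$
\mathbb E\,t(F,S,f)=n^{r^*-r}\sum_{\phi\text{ injective}}\mu(\phi)\,Y(\phi)\prod_{ab\in E(\Gamma)\setminus E(F^*)}p_{\phi(a)\phi(b)}\ \prod_af_a(H(\phi(a))),\tag{5}
$$
where
$$
Y(\phi)=\mathbb E\prod_a(1+\lambda_{\phi(a)})^{k_a}\,d(\phi(a))^{-s_a}.
$$
This expectation is taken with the edges $\phi(\Gamma)$ forced, and a zeroth power is $1$. By Lemma A.1,
$$
Y(\phi)\le C\prod_a(1+\lambda_{\phi(a)})^{k_a-s_a}\le C.
$$

**Patterns that are not tree-like.** If $r^*<r$, then (5) is $O(1/n)$. Otherwise some edge $ab$ of $\Gamma$ is not in $F^*$. It comes from an edge of $F$ whose parent end lies in $a$, say, and then $s_a>k_a$. Hence $p_{\phi(a)\phi(b)}Y(\phi)\le C\delta(\phi(a))$, and (5) is $o(1)$ by (4).

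**Tree-like patterns.** We claim that
$$
Y(\phi)-\prod_ag_a(\lambda_{\phi(a)})\to0\quad\text{uniformly as }\max_a\delta(\phi(a))\to0.
$$
By compactness, it suffices to check this along sequences of pairs $(P,\phi)$ on which each $\lambda_{\phi(a)}$ has a limit $\ell_a\in[0,\infty]$.

If $\ell_a=\infty$, then $d(\phi(a))/(1+\lambda_{\phi(a)})\to1$ in probability by Chebyshev's inequality. The factor belonging to $a$ therefore tends to $\mathbf 1_{s_a=k_a}$.

If $\ell_a<\infty$, then $\max_vp_{\phi(a)v}\to0$. With probability tending to $1$, the only edges from $\phi(a)$ into the image of $\phi$ are the $j_a$ forced ones. The number of its edges leaving the image converges in law to $\mathrm{Poisson}(\ell_a)$. These numbers are independent for different $a$.

The product inside $Y(\phi)$ has bounded second moment by Lemma A.1. Its expectation therefore converges to $\prod_ag_a(\ell_a)$, which proves the claim.

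For each $\epsilon>0$, (4) shows that the maps with $\max_a\delta(\phi(a))>\epsilon$ have mass $o(1)$. At a cost of $o(1)$, we may thus replace $Y(\phi)$ in (5) by $\prod_ag_a(\lambda_{\phi(a)})$ and drop injectivity. The sum then factors over the components of $F^*$. ∎

### E.2 Proof of Theorem 5.4

Apply Theorem 5.3(1) conditionally on $(P_n,H_n)$. It shows that each featured density differs from its conditional mean by $o(1)$ in probability. Hence the formulas of Lemma E.2 hold in probability for the densities themselves.

**Sufficiency.** Attaching to $a$ a new leaf with $f=1$ multiplies the summand of $q$ by $\lambda_{\phi(a)}/(1+\lambda_{\phi(a)})$. Polynomials in $\lambda/(1+\lambda)$ are dense in $C[0,\infty]$. So if all matrix densities converge a.a.s., then by (3) all $q(T,f,g)$ do. Lemma E.2 gives convergence of all featured densities, and Lemma B.3 gives convergence of all closed terms.

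**Necessity.** If $T$ has one vertex, then $q(T,f)$ is itself a closed term. Otherwise, let $j_a\ge1$ and $k_a$ be the degree and the number of children of $a$ in $T$, and choose any integers $s_a\ge k_a$.

Form $F$ by attaching $s_a-k_a$ new leaves to each $a$. Give each vertex of $T$ its own block, and put each new leaf at $a$ into the block of some neighbour of $a$ in $T$. With the vertices of $T$ ordered first, this pattern is tree-like, has $F^*=T$, and has the chosen parameters $s_a$.

Its featured densities are closed terms, so $q(T,f,(g_{j_a,k_a,s_a})_a)$ converges a.a.s. By multilinearity, (3) and Lemma E.1, the same holds for $q(T,f,g)$ with arbitrary $g_a\in C[0,\infty]$. Take every $g_a=1$. ∎

### E.3 Proof of Corollary 5.5

**Erdős–Rényi.** Put $\gamma_n=np/(1+(n-1)p)\le1$. Then $Q_{uv}=\gamma_n/n$ for $u\ne v$. Thus $\delta(P)\le1/n$, $R(P)\le1$, and
$$
q(T,f)=\gamma_n^{|T|-1}\prod_{a\in T}\Big(\frac1n\sum_vf_a(H(v))\Big)+O(1/n).
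$$
If $np$ converges in $[0,\infty]$, then $\gamma_n$ converges, so Theorem 5.4 gives sufficiency. Theorem 5.3 gives the tail bound.

For necessity, the feature averages are $\mathrm{Agg}[\mathrm{WMean}]$ terms. So is $\operatorname{Mean}_x\operatorname{Mean}_{y\in\mathcal N(x)}1$, whose expectation is $1-(1-p)^{n-1}$. This tends to $1-e^{-\ell}$ along any subsequence on which $np\to\ell\in[0,\infty]$. Hence $np$ has only one limit point.

**Block models.** For distinct nodes $u,v$ in communities $i,j$, we have $Q_{uv}=(1+o(1))B_{ij}/n_j$, and $B_{ij}\le1$. So $\delta(P)\to0$. Let $\nu_i$ be the feature law of community $i$. By the law of large numbers, in probability,
$$
q(T,f)=\sum_{\iota}\frac{n_{\iota(\text{root})}}n\prod_{a\to b}B_{\iota(a)\iota(b)}\prod_a\int f_a\,d\nu_{\iota(a)}+o(1),
$$
where $\iota$ ranges over the finitely many assignments of communities to the vertices of $T$. Apply Theorem 5.4.

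**Graphons.** Let $n\beta_n\to\ell$ and $\bar W(z)=\mathbb EW(z,z_1)$. Fix $u$ and condition on $z_u$. If $\bar W(z_u)=0$, then row $u$ of $Q$ vanishes almost surely. Otherwise, for $v\ne u$,
$$
Q_{uv}=\frac{\gamma_{n,u}}nW(z_u,z_v),\qquad\gamma_{n,u}=\frac{n\beta_n}{1+\lambda_u}\longrightarrow\frac1{1/\ell+\bar W(z_u)}<\infty,
$$
by the law of large numbers. In both cases $\delta(u)\to0$. Boundedness and exchangeability give $\mathbb E\delta(P)\to0$.

Write $q(T,f)=\frac1n\sum_u\Psi^n_T(u)$, where
$$
\Psi^n_T(u)=f_{\text{root}}(H(u))\prod_{T'}\sum_vQ_{uv}\Psi^n_{T'}(v)
$$
and $T'$ ranges over the subtrees at the children of the root. These quantities are uniformly bounded. We claim that $\Psi^n_T(u)$ converges in $L^1$ to a bounded measurable function $\Psi_T(z_u,H(u))$.

This is clear when $T$ has one vertex or $\bar W(z_u)=0$. Otherwise, replacing $\Psi^n_{T'}(v)$ by its limit changes the inner sum by at most
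$$
\gamma_{n,u}\cdot\frac1n\sum_v\big|\Psi^n_{T'}(v)-\Psi_{T'}(z_v,H(v))\big|.
$$
This tends to $0$ in probability, by induction and exchangeability. The remaining sum converges by the law of large numbers, which proves the claim. Averaging over $u$ shows that $q(T,f)$ converges a.a.s. Apply Theorem 5.4. ∎

## Appendix F. Proof for graphs of large degree

*Proof of Theorem 5.6.* Following [1], we attach to each subterm $\rho$ a bounded *controller* $e_\rho:\mathcal X^{F_\rho}\to\mathbb R$.

- Constants and feature atoms are their own controllers.
- An equality has controller $0$ if its two variables are distinct, and $1$ otherwise.
- A Lipschitz function is applied to the controllers of its arguments.
- Either kind of mean of $\rho$ has controller $\int e_\rho(\bar z,z')\,d\nu(z')$.

For closed $\tau$, the controller $e_\tau$ is a number. Let $L$ be the depth of $\tau$, and put
$$
\eta=\sum_u\frac{\Pi_L(u)}{\sqrt{1+d(u)}}\ \ge\frac1{\sqrt n},\qquad
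\operatorname{err}(\rho)=\sum_{\phi:F_\rho\to[n]}w_G(\phi)\,\mathbb E|\rho(\phi)-e_\rho(H\circ\phi)|.
$$
We prove $\operatorname{err}(\rho)\le C\eta$ by induction. Constants, feature atoms and Lipschitz functions are immediate.

**Equalities.** Suppose that $y$ is bound after $x$. Given the earlier variables, the event $\phi(y)=\phi(x)$ has weight $1/n$ if $y$ is a root. If instead the parent of $y$ is sent to $u$, it has weight at most $\max_vK_G(u,v)\le2(1+d(u))^{-1/2}$. So the error is at most $2\eta$.

**Means.** Consider $\operatorname{Mean}_{y\in\mathcal N(x)}\rho$. Fix a map $\phi$ on its context, and let $u=\phi(x)$. Only boundedly many neighbours of $u$ lie in the image of $\phi$. The features of the others are i.i.d. and independent of $H\circ\phi$. For $d(u)\ge1$, a variance bound therefore gives
$$
\mathbb E\Big|\sum_vK_G(u,v)\,e_\rho(H\circ\phi,H(v))-\int e_\rho(H\circ\phi,z)\,d\nu(z)\Big|\le\frac C{\sqrt{1+d(u)}}.
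$$
For $d(u)=0$, the same bound holds because $e_\rho$ is bounded. The error of the mean is thus at most $\operatorname{err}(\rho)+C\eta$. A global mean is treated in the same way, with additional error $Cn^{-1/2}$.

This proves $\mathbb E|\tau-e_\tau|\le C\eta$. The nodes with $d(u)\ge b$ contribute at most $(L+1)(1+b)^{-1/2}$ to $\eta$ in total. By Lemma B.1, each other node contributes at most $(L+1)(1+b)^{1/2}/n$. This gives the first bound. For $\mathrm{ER}(n,p)$, take $b=\lambda/2$ and apply Chernoff's inequality.

**Lower bound.** Take
$$
\tau=\operatorname{Mean}_x\big|\operatorname{Mean}_{y\in\mathcal N(x)}(H_j(y)-\mathbb EH_j)\big|,
$$
for which $e_\tau=0$. If $X$ is a sum of $k\ge1$ independent centred copies of $H_j$, Hölder's inequality gives
$$
\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}\ge c\sqrt k.
$$
For $\lambda\ge1$, we have $\mathbb P(1\le d(u)\le4\lambda)\ge1-e^{-1}-\frac14>0$. Hence $\mathbb E\tau\ge c\lambda^{-1/2}$. ∎

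## Appendix G. Proof for preferential attachment

*Proof of Theorem 5.7.* Put $\chi=m/(2m+\alpha)$. Constants in this proof may depend on $m$ and $\alpha$. Note that
$$
n^{-2}\sum_{t\le n}(n/t)^{2\chi}=\Theta(V_n),\tag{6}
$$
and that the same holds for the sum over $t\le n/2$.

**A construction from independent choices.** Give each node $v$ a *node token* of weight $m+\alpha$, with label $v$. Give each node $t\ge m+2$ also $m$ *edge tokens*, each of weight $1$. When $t$ arrives, each of its edge tokens independently picks a token of an earlier node, with probability proportional to weight, and copies its label. The node $t$ is joined to the copied labels.

The total weight with label $v$ is $\alpha$ plus the degree of $v$ counted with multiplicity. So this process generates $\mathrm{PA}(n,m,\alpha)$. Token weights are deterministic, and hence all picks are independent. After $s$ nodes, the total weight is $W_s=(2m+\alpha)s-m(m+1)$.

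**Growth of families.** Fix a set of tokens present at time $t\ge m+1$, with total weight $m$ or $m+\alpha$. Its *family* grows by adding every later token that picks a member. The weight $Z_s$ of the family depends only on the picks made after time $t$. Given the past, $Z_{s+1}-Z_s$ has law $\mathrm{Bin}(m,Z_s/W_s)$.

Let $a_s=\prod_{i=m+1}^{s-1}(1+m/W_i)$, so that $a_s=\Theta(s^\chi)$. Then $Z_s/a_s$ is a martingale, and
$$
\mathbb E\Big(\frac{Z_n}{a_n}\Big)^2\le\frac{Z_t^2}{a_t^2}+\sum_{s\ge t}\frac{m\,\mathbb EZ_s}{W_sa_{s+1}^2}\le Ct^{-2\chi}+Ct^{-\chi}\sum_{s\ge t}s^{-1-\chi}\le C't^{-2\chi}.
$$
Therefore
$$
\mathbb EZ_s=\Theta\big((s/t)^\chi\big),\qquad\mathbb EZ_n^2=O\big((n/t)^{2\chi}\big).\tag{7}
$$
Write $Z^v_s$ for the weight of the family of the node token of $v$, started at time $\max\{v,m+1\}$. This family consists exactly of the tokens labelled $v$. Hence $d(v)\le Z^v_n-\alpha\le CZ^v_n$.

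**Upper bound.** Resample the picks of node $t$. Labels can change only within the family of its $m$ edge tokens, which has $Z_n$ members. So at most $2Z_n$ edges are inserted or deleted. By Lemma B.2, $\tau$ changes by at most $CZ_n/n$.

By Lemmas B.1 and B.2, resampling $H(v)$ changes $\tau$ by at most $Cd(v)/n\le C'Z_n^v/n$. Efron–Stein, together with (7) and (6), gives $\operatorname{Var}\tau=O(V_n)$.

**Lower bound.** Let $n$ be large and $v\le n/2<u\le n$. By (7), the first edge token of $u$ receives label $v$ with probability
$$
\frac{\mathbb EZ^v_{u-1}}{W_{u-1}}\ge\frac cn\Big(\frac nv\Big)^\chi.
$$
This event depends only on the picks up to time $u$, so it is independent of $Z^u_n$. By Jensen's inequality and (7), $\mathbb E[1/Z^u_n]\ge c$. Using $d(u)\le CZ^u_n$ and summing over $u$, we obtain $\mathbb E\pi_1(v)\ge c\,n^{-1}(n/v)^\chi$. Finally, by (6),
$$
\operatorname{Var}(\mathrm{lin}_1)\ge\sigma^2\sum_{v\le n/2}\big(\mathbb E\pi_1(v)\big)^2\ge cV_n.\qquad∎
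$$
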